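\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
Lower Bounds for Linear System Identification\\
from the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This note gives an elementary proof of the problem-specific lower bound of Jedra and Proutiere on the time needed to identify a linear system. The system is perturbed in two opposite directions. By the parallelogram law, the geometric mean of the two perturbed likelihoods is the original likelihood times an explicit factor, and integrating this identity gives the bound. The only inequalities needed are the triangle inequality, $\sqrt{ab}\le(a+b)/2$, and Jensen's inequality for the exponential. The result covers every system matrix, accuracy and confidence level, and the term $\log\frac{1}{2.4\delta}$ of the original statement improves to $\log\frac{1}{2\delta}$. The same proof applies to controlled systems.
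\end{abstract}

\section{Introduction}

A basic question in system identification is how long one must observe the linear system $x_{t+1}=Ax_t+w_t$, driven by standard Gaussian noise, before $A$ can be estimated within $\epsilon$ with probability $1-\delta$. Jedra and Proutiere \cite[Theorem 1]{jp19} gave a lower bound that depends on the system at hand. If an algorithm reaches this accuracy on a ball of radius $3\epsilon$ around $A$ after $\tau_A$ observations, then
\begin{equation}\label{eq:jp}
\lambda_{\min}\Big(\sum_{s=1}^{\tau_A-1}\Gamma_{s-1}(A)\Big)
\ge \frac{1}{2\epsilon^2}\log\Big(\frac{1}{2.4\,\delta}\Big),
\end{equation}
where $\Gamma_s(A)=\sum_{k=0}^{s}A^k(A^k)^\top$ is the finite-time controllability gramian. For stable $A$ and small $\epsilon$ and $\delta$, least squares attains this bound up to a universal factor \cite{jp20}.

The existing proof of (\ref{eq:jp}) compares $A$ with one alternative $A+\Delta$. The log-likelihood ratio then contains a noise term, linear in $\Delta$, which vanishes only in expectation. One is thus led to a Kullback--Leibler (KL) divergence, and several further steps are needed to return from the divergence to error probabilities.

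In this note, we use $A+\Delta$ and $A-\Delta$ together. Their noise terms cancel on every trajectory, so error probabilities can be compared directly. This gives (\ref{eq:jp}) under the original hypotheses, with $2$ in place of $2.4$ (Theorem \ref{th:main}). The complete proof is Section \ref{sec:proof}, and it relies on no cited result. We then recover the spectral bound and the bound for controlled systems of \cite{jp19}, with the same improvement.

\section{Related work}\label{sec:related}

Simchowitz et al.\ \cite{simchowitz} obtained lower bounds for scalar and scaled orthogonal systems from KL divergences and Birg\'e's inequality. The bound for arbitrary $A$ is due to \cite{jp19}. Its proof has four information-theoretic steps:
\begin{enumerate}
\item the KL divergence between two trajectory laws is computed by successive conditioning;
\item the data processing inequality \cite{garivier} bounds it below by a Bernoulli divergence;
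\item monotonicity of the latter gives the lower bound $(1-2\delta)\log\frac{1-\delta}{\delta}$ for $\delta\le 1/2$;
\item a numerical inequality from the bandit literature \cite{kaufmann} bounds this quantity below by $\log\frac{1}{2.4\delta}$.
\end{enumerate}
The last inequality leaves little room: at $\delta=0.3$ its two sides are about $0.339$ and $0.329$. Replacing steps 2--4 by the Bretagnolle--Huber inequality \cite[Ch.~2]{tsybakov} gives only $\log\frac{1}{4\delta}$, which falls short of (\ref{eq:jp}). The later versions of the bound that we know of keep the KL and data processing argument; see \cite[Theorem G.1]{wagenmaker}, \cite[Theorem 1]{jp23}, \cite[Theorem B.1]{chatzikiriakos} and \cite[Proposition 3]{ito}. The proof below needs none of the four steps. It takes from \cite{jp19} the formulation of the problem, the expression of the state covariance as a gramian, and the choice of a rank-one perturbation along the least excited direction.

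Averaging two opposite Gaussian shifts is a classical device. It is the usual way to prove that $\gamma(C+h)\ge e^{-\|h\|^2/2}\gamma(C)$ for a standard Gaussian measure $\gamma$ and a symmetric set $C$ (see \cite{lishao} for this inequality), and our argument adapts it to shifts that depend on the trajectory. Geometric means of likelihoods are also classical, as the integrands of Hellinger affinities \cite[Ch.~2]{tsybakov}, and the proof of the Bretagnolle--Huber inequality applies Jensen's inequality to such an affinity. More recently, Degenne and Mathieu \cite{degenne} used affinities and intermediate distributions to bound the error in i.i.d.\ mean estimation, and Merhav \cite[Section 4.2]{merhav} used three equally spaced test points to bound local minimax risks. Our contribution is to notice that symmetrization alone proves (\ref{eq:jp}), constants included. We are not aware of an earlier derivation of this kind.

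\section{Problem formulation}

We work in the setting of \cite{jp19}. The state $x_t\in\R^d$ evolves as
\begin{equation}\label{eq:model}
x_{t+1}=Ax_t+w_t,\qquad x_0=0,
\end{equation}
where $A\in\R^{d\times d}$ is arbitrary and the $w_t$ are independent with law $\mathcal{N}(0,I_d)$. For each $t\ge1$, an algorithm returns an estimate $\hat A_t$, a measurable function of $(x_1,\dots,x_t)$. We write $\PP_A$ and $\E_A$ for probability and expectation under (\ref{eq:model}), $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. Empty sums are zero.

\medskip
\begin{definition}\label{def:stable}
({\it Locally-stable algorithms} \cite{jp19}) Let $\epsilon>0$ and $\delta\in(0,1)$. We call an algorithm $(\epsilon,\delta)$-locally-stable in $A$ when, for some integer $\tau\ge1$,
$$
\PP_{A'}\big(\|\hat A_t-A'\|_F>\epsilon\big)\le\delta
$$
whenever $t\ge\tau$ and $\|A'-A\|_F\le3\epsilon$. The least such $\tau$ is its sample complexity $\tau_A$.
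\end{definition}

\section{Sample Complexity for Uncontrolled Systems}

\subsection{A Symmetric Change of Measure}\label{sec:proof}

Fix an algorithm that is $(\epsilon,\delta)$-locally-stable in $A$, and let $t=\tau_A$. Take a unit vector $v\in\R^d$ and a number $r\in(2\epsilon,3\epsilon]$. With $e_1$ the first coordinate vector of $\R^d$, set
$$
\Delta=r\,e_1v^\top,\qquad V=\sum_{s=0}^{t-1}(v^\top x_s)^2,
$$
so that $\|\Delta\|_F=r$ and $\sum_{s=0}^{t-1}\|\Delta x_s\|^2=r^2V$.

Under $\PP_M$, the observations $(x_1,\dots,x_t)$ have density
\begin{equation}\label{eq:density}
f_M=(2\pi)^{-dt/2}\exp\Big(-\frac12\sum_{s=0}^{t-1}\|x_{s+1}-Mx_s\|^2\Big).
\end{equation}
The parallelogram law $\|a-b\|^2+\|a+b\|^2=2\|a\|^2+2\|b\|^2$, with $a=x_{s+1}-Ax_s$ and $b=\Delta x_s$, gives
\begin{equation}\label{eq:key}
e^{-r^2V/2}f_A=\sqrt{f_{A+\Delta}\,f_{A-\Delta}}
\le\frac{f_{A+\Delta}+f_{A-\Delta}}{2}.
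\end{equation}

Let $\cE=\{\|\hat A_t-A\|_F\le\epsilon\}$. On this event, $\hat A_t$ is at distance at least $r-\epsilon>\epsilon$ from both $A+\Delta$ and $A-\Delta$. By Definition \ref{def:stable}, each of $\PP_{A+\Delta}(\cE)$, $\PP_{A-\Delta}(\cE)$ and $\PP_A(\cE^c)$ is therefore at most $\delta$. Apply Jensen's inequality, then use (\ref{eq:key}) on $\cE$ and $e^{-r^2V/2}\le1$ on $\cE^c$:
\begin{align}
e^{-r^2\E_A[V]/2}&\le\E_A\big[e^{-r^2V/2}\big]\nonumber\\
&\le\frac{\PP_{A+\Delta}(\cE)+\PP_{A-\Delta}(\cE)}{2}+\PP_A(\cE^c)\nonumber\\
&\le2\delta.\label{eq:chain}
\end{align}
Taking logarithms and letting $r\downarrow2\epsilon$, we get
\begin{equation}\label{eq:energy}
\E_A[V]\ge\frac{1}{2\epsilon^2}\log\Big(\frac{1}{2\delta}\Big).
\end{equation}

Finally, $x_s=\sum_{k=0}^{s-1}A^kw_{s-1-k}$ is centered with covariance $\Gamma_{s-1}(A)$ for $s\ge1$, so $\E_A[V]=v^\top\big(\sum_{s=1}^{t-1}\Gamma_{s-1}(A)\big)v$. Since the unit vector $v$ was arbitrary, this proves the following theorem, and with it (\ref{eq:jp}).

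\medskip
\begin{theorem}\label{th:main}
Let $A\in\R^{d\times d}$, $\epsilon>0$ and $\delta\in(0,1)$. Every algorithm that is $(\epsilon,\delta)$-locally-stable in $A$ satisfies
$$
\lambda_{\min}\Big(\sum_{s=1}^{\tau_A-1}\Gamma_{s-1}(A)\Big)
\ge\frac{1}{2\epsilon^2}\log\Big(\frac{1}{2\delta}\Big).
$$
\end{theorem}
\medskip

The matrix $\Delta$ also has operator norm $r$. Hence the theorem and its proof are unchanged if Definition \ref{def:stable} is stated in the operator norm.

The proof also gives more than a bound on the mean of $V$. Omitting Jensen's inequality in (\ref{eq:chain}) and letting $r\downarrow2\epsilon$ yields $\E_A[e^{-2\epsilon^2V}]\le2\delta$, by monotone convergence. Thus $\PP_A(V\le y)\le2\delta e^{2\epsilon^2y}$ for all $y\ge0$, which controls the lower tail of the energy observed in each direction $v$.

\subsection{A Simplified Lower Bound}

Let $\lambda$ be any complex eigenvalue of $A$, and let $q\in\mathbb{C}^d$ be a unit vector with $q^*A=\lambda q^*$. Then $q^*A^k(A^k)^\top q=|\lambda|^{2k}$. Moreover, $\lambda_{\min}(S)\le q^*Sq$ for every real symmetric matrix $S$. Theorem \ref{th:main} therefore has the following consequence.

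\medskip
\begin{corollary}
Under the hypotheses of Theorem \ref{th:main}, every eigenvalue $\lambda$ of $A$ satisfies
$$
\sum_{s=1}^{\tau_A-1}\sum_{k=0}^{s-1}|\lambda|^{2k}
\ge\frac{1}{2\epsilon^2}\log\Big(\frac{1}{2\delta}\Big).
$$
\end{corollary}
\medskip

Choosing $\lambda$ of least modulus recovers \cite[Proposition 3]{jp19}, which is proved there through a real Schur decomposition.

\section{Sample Complexity for Controlled Systems}

Now let $x_{s+1}=Ax_s+Bu_s+w_s$, with $x_0=0$ and $u_s\in\R^p$. Write this as $x_{s+1}=\Theta z_s+w_s$, where
$$
\Theta=\begin{bmatrix}A&B\end{bmatrix},\qquad
z_s=\begin{bmatrix}x_s\\u_s\end{bmatrix}.
$$
The input $u_s$ and the estimate $\hat\Theta_s$ are fixed measurable functions of $(\xi,x_1,\dots,x_s)$. Here $\xi$ is an optional random seed, independent of the noise, whose law $\mu$ does not depend on $\Theta$. Local stability in $\Theta$ and the sample complexity $\tau_\Theta$ are given by Definition \ref{def:stable}, with $\Theta$ in place of $A$.

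Under the parameter $M\in\R^{d\times(d+p)}$, the density of $(\xi,x_1,\dots,x_t)$ with respect to the product of $\mu$ and Lebesgue measure is (\ref{eq:density}), with $Mz_s$ in place of $Mx_s$. The derivation of (\ref{eq:energy}) thus applies with a unit vector $v\in\R^{d+p}$, $\Delta=re_1v^\top$ and $V=\sum_{s=0}^{t-1}(v^\top z_s)^2$. (If $\E_\Theta[V]=\infty$, then (\ref{eq:energy}) is trivial.) We obtain the following form of \cite[Theorem 2]{jp19}.

\medskip
\begin{theorem}
Let $\Theta\in\R^{d\times(d+p)}$, $\epsilon>0$ and $\delta\in(0,1)$. Every algorithm that is $(\epsilon,\delta)$-locally-stable in $\Theta$ satisfies
$$
\inf_{\|v\|=1}\E_\Theta\Big[\sum_{s=0}^{\tau_\Theta-1}(v^\top z_s)^2\Big]
\ge\frac{1}{2\epsilon^2}\log\Big(\frac{1}{2\delta}\Big).
$$
When the inputs have finite second moments, the left-hand side equals $\lambda_{\min}\big(\E_\Theta\big[\sum_{s=0}^{\tau_\Theta-1}z_sz_s^\top\big]\big)$.
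\end{theorem}

\section{Concluding remarks}

The lower bounds of \cite{jp19} for uncontrolled and controlled systems both follow from integrating the pointwise relation (\ref{eq:key}). The argument uses two features of the problem: the log-likelihood is quadratic in the parameter, and the neighborhood in Definition \ref{def:stable} is symmetric. The KL method needs neither, and so remains the more flexible tool for non-Gaussian noise or one-sided families of alternatives.

\end{document}
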